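# Detection boundaries for change-point tests on data with repeated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point tests accommodate repeated observations by averaging over all optimal graphs or by taking their union. We ask how large a change these tests can miss, and how small a change any test can detect. Consider $n$ independent observations on at most $D$ values, whose distribution changes from $p$ to $q$ at an unknown time $\tau$, and let $\rho=\tau(n-\tau)\|p-q\|_1^2/n$. For $\log\log n\ll D\ll n$, we prove that the minimax detection boundary is $\rho=2(D\log\log n)^{1/2}$, including the constant. We find its order for all $2\le D\le n^{3/2-\gamma}$, with $\gamma>0$ fixed. A small modification of the averaged weighted edge-count scan, built on a minimum spanning tree, attains the boundary under any distance and with no condition on the probabilities. The existing scans, trimmed as usual by a fixed fraction at each end, miss much larger changes inside their range. For $1\ll D\ll n$, the averaged tests can miss changes with $\rho$ of order $D$, because edges between distinct values cancel the evidence in the repeats. The union tests can miss a fixed change on five values.

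## 1. Introduction

### 1.1 Background

Sequences of networks, rankings and other discrete objects often contain repeated observations, with a few values occurring often and many occurring rarely. Let $y_1,\dots,y_n$ be independent and take values in a set with at most $D$ elements. We test

$$H_0:\ y_i\sim p\quad(i=1,\dots,n)$$

against the single change-point alternative

$$H_1:\ y_i\sim p\quad(i\le\tau),\qquad y_i\sim q\quad(i>\tau),$$

where $p$, $q$ and $\tau$ are unknown and $D$ may grow with $n$. We measure the size of a change by

$$\rho=\frac{\tau(n-\tau)}{n}\,\|p-q\|_1^2 .$$

The detection boundary is the value of $\rho$ above which a single test detects every change, and below which no test does.

### 1.2 Graph-based change-point methods

Chen & Zhang (2015) and Chu & Chen (2019) scan edge counts in a similarity graph, such as the minimum spanning tree (MST). Repeated observations make the MST non-unique, and Song & Chen (2020) showed on phone-call networks that the choice of tree can reverse the conclusion. Building on Chen & Zhang (2013) and Zhang & Chen (2022), they start from a graph $C_0$ on the distinct values. They then either average over the optimal graphs that $C_0$ generates or take their union.

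Under conditions that limit the repeats, the two approaches have the same limiting null distribution. This leaves open whether either makes full use of the data. Existing power theory, such as that of Chen et al. (2018) and Bhattacharya (2020), concerns continuous distributions. We know of no worst-case power bounds for the averaging and union scans.

### 1.3 Our contribution

We determine the detection boundary, give a graph-based permutation test that attains it, and measure how far the existing tests fall short. Write $L=\log\log n$. Table 1 summarizes the results for $L\ll D\ll n$.

**Table 1.** Signal sizes $\rho$ when $L\ll D\ll n$ and $C_0$ is an MST on the distinct values. Here $\eta>0$ is arbitrary. The misses in the last four rows are for scans trimmed by a fixed fraction, in the sense made precise in Section 5.

| Test | Always detected | Can be missed |
|---|---|---|
| Any test | | $(2-\eta)\sqrt{DL}$ |
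| Proposed test | $(2+\eta)\sqrt{DL}$ | |
| Averaging, weighted statistic | $(1+\eta)D$ | $(1-\eta)D$, for a small trimmed fraction |
| Averaging, weighted, generalized and max-type | | $0.3D$ |
| One random MST, all three statistics | | any multiple of $\sqrt n$ |
| Union, all three statistics | | $16n/25$ |

The main technical result is an iterated-logarithm bound, with the correct constant, for the permutation distribution of the averaged scan. It holds for every pattern of repeats and every tree, including trees with hubs.

## 2. Notations and related existing works

Suppose that $K$ distinct values are observed. Value $u$ occurs $m_u$ times in all, and $n_{1u}(t)$ times up to time $t$. Each approach corresponds to a symmetric $n\times n$ matrix $W$ with zero diagonal. For a graph $G$ on the distinct values, averaging uses

$$W_{ij}=\begin{cases}2/m_u,& y_i=y_j=u,\\ 1/(m_um_v),& y_i=u,\ y_j=v,\ (u,v)\in G,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

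The union replaces each positive weight by one, and a single MST uses its adjacency matrix. Put

$$R_1(t)=\sum_{i<j\le t}W_{ij},\quad R_2(t)=\sum_{t<i<j}W_{ij},\quad R_w=\frac{(n-t-1)R_1+(t-1)R_2}{n-2},\quad R_d=R_1-R_2 .$$

Let $\bar R_w,\bar R_d$ be these quantities centred under the permutation distribution $\mathrm{pr}^*$, and let $Z_w,Z_d$ be their standardized versions. The weighted, generalized and max-type tests maximize $Z_w$, $S=Z_w^2+Z_d^2$ and $M=\max(Z_w,|Z_d|)$ over $n_0\le t\le n-n_0$, where $n_0\ge2$. Subscripts $(a)$ and $(u)$ indicate averaging and union with $G=C_0$. We always assume that $C_0$ is chosen without using the time order.

Write $d_i=\sum_jW_{ij}$, with average $\bar d$, and $|W|=\sum_{i<j}W_{ij}$. Define

$$\omega_i=\frac{d_i-|W|/(n-1)}{n-2},\qquad \tilde W_{ij}=W_{ij}-\omega_i-\omega_j\quad(i\ne j),\qquad \tilde W_{ii}=0.$$

The rows of $\tilde W$ sum to zero. Since $\sum_{i\le t}d_i=R_1-R_2+|W|$,

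$$\bar R_w(t)=\sum_{i<j\le t}\tilde W_{ij},\qquad \bar R_d(t)=\sum_{i\le t}(d_i-\bar d).\tag{2}$$

As in Zhang & Chen (2022), the permutation variances are $c_t^2V$ and $t(n-t)V_d/\{n(n-1)\}$, where

$$c_t^2=\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)},\qquad V_d=\sum_i(d_i-\bar d)^2,$$

$$V=\sum_{i<j}\tilde W_{ij}^2=\sum_{i<j}W_{ij}^2-\frac{\sum_id_i^2}{n-2}+\frac{2|W|^2}{(n-1)(n-2)}\le\sum_{i<j}W_{ij}^2.\tag{3}$$

These identities hold for weights of either sign. For the weights (1) with $G$ a forest, $|W|\le n-1$ and

$$d_i=2+\frac{\deg u-2}{m_u}\quad(y_i=u),\qquad \sum_{i<j}W_{ij}^2=2\sum_u\Big(1-\frac1{m_u}\Big)+\sum_{(u,v)\in G}\frac1{m_um_v}\le2K.\tag{4}$$

Two lines of work are close to ours. For $D$-dimensional Gaussian vectors with identity covariance, Liu et al. (2021) found the sharp boundary $2\sqrt{DL}$ for a dense change in mean, and Verzelen et al. (2023) obtained sharp constants in one dimension. Our boundary agrees with that of Liu et al. when $L\ll D\ll n$. Here, however, cell probabilities can be arbitrarily small and a segment can be much shorter than $D$, so the counts need not be close to Gaussian. Multinomial change-point tests were studied by Horváth & Serbinowska (1995) for fixed $D$ and by Wang et al. (2018) for growing $D$.

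For known $\tau$, the problem is closeness testing. Its optimal rates are due to Chan et al. (2014), Bhattacharya & Valiant (2015) and Diakonikolas & Kane (2016); see Kim et al. (2022) for permutation versions. The order of our upper bound matches Theorem 1.5 of Diakonikolas et al. (2021) at error probability $1/\log n$, which is what a union bound over dyadic splits would require. What we add is the constant, the proof that the factor involving $L$ is unavoidable in this model, and the analysis of the graph-based scans.

Limits are taken as $n\to\infty$ along arbitrary sequences of parameters, so the results are uniform. We write $N=\min(D,n)$, and $C$ denotes a constant that may change between lines.

## 3. Proposed test

### 3.1 The two parts of the averaged statistic

Let $\xi_i=1(i\le t)-s$ for any real $s$. Because $\tilde W$ has zero row sums, (2) gives

$$\bar R_w(t)=\sum_{i<j}W_{ij}\xi_i\xi_j+\sum_i\omega_i\xi_i^2-\Big(\sum_i\omega_i\xi_i\Big)\Big(\sum_i\xi_i\Big).\tag{5}$$

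Take $s=\lambda=t/n$, and put $\nu=\lambda(1-\lambda)$ and $a_u=n_{1u}(t)/m_u-\lambda$. For the weights (1),

$$\frac{\bar R_w(t)}\nu=\sum_uY_u+\sum_{(u,v)\in G}\frac{a_ua_v}\nu+\sum_i\frac{\omega_i\xi_i^2}\nu,\tag{6}$$

where

$$Y_u=\frac1{m_u\nu}\sum_{i\ne j:\,y_i=y_j=u}\xi_i\xi_j=\frac{m_ua_u^2-(1-2\lambda)a_u}{\nu}-1.\tag{7}$$

For a forest, $\omega_i\ge-1/(n-2)$, so the last sum in (6) is at least $-2$.

The first sum in (6) is a centred Pearson statistic. It is proportional to the main statistic of Bhattacharya & Valiant (2015) and, at $t=n/2$, to that of Chan et al. (2014). The second sum uses the distance. It helps when neighbouring values change in the same direction, but when they change in opposite directions each edge can contribute $-1$. Rare values of negligible total probability can therefore cancel up to $K-1$ units of evidence, while the null standard deviation is at most of order $\sqrt K$.

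### 3.2 New scan statistic

Let $T_G(t)=\bar R_w(t)/c_t$ for the weights (1), and let $\varnothing$ be the graph with no edges. We propose

$$T^+=\max_{n_0\le t\le n-n_0}\max\{T_{C_0}(t),\,T_\varnothing(t)\},$$

and reject $H_0$ when its permutation $p$-value is at most a fixed $\alpha\in(0,1)$. The edges of $C_0$ are thus used only when they add evidence.

The test has level $\alpha$ for every $n$ and does not need $D$. Moreover, $T_{C_0}=V^{1/2}Z_{w,(a)}$, and $V$ does not change under permutation. If no value is repeated, then $T_\varnothing=0$, and $T^+$ is a multiple of the positive part of the weighted scan statistic of Chu & Chen (2019).

## 4. The detection boundary

Define

$$b_k=2\sqrt{kL}+2L,\qquad \rho^*=\Big(1+\frac{2D}n\Big)b_N\ \asymp\ L+\sqrt{DL}+D\sqrt{L/n}.$$

### 4.1 The permutation distribution

**Theorem 1.** *For every $\eta>0$,*

$$\sup\ \mathrm{pr}^*\Big\{\max_{2\le t\le n-2}T_G(t)>(1+\eta)b_K\Big\}\to0,$$

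*where the supremum is over all $K\le n$, all multiplicities $m_1,\dots,m_K$ and all forests $G$.*

The proof, in Supplement A, truncates the weights differently at each scale of $t/n$, as is usual for laws of the iterated logarithm (Giné et al., 2001). It then applies Lindeberg's replacement method for multilinear forms (Mossel et al., 2010). The resulting errors are summable over the scales.

### 4.2 Upper and lower bounds

**Theorem 2.** *Fix $\eta>0$. If $C_0$ is a forest, $n_0\le\tau\le n-n_0$ and $\rho\ge(1+\eta)\rho^*$, then the power of the test based on $T^+$ tends to one.*

This covers an MST on the distinct values under any distance. With $n_0=2$ it covers every location. The proof is in Supplement B.

**Theorem 3.** *Fix $\gamma>0$ and let $2\le D\le n^{3/2-\gamma}$. Let $\varphi_n$ be any tests of level $\alpha$ for $H_0$ on a set of $D$ values. Then, with $c=1/400$,*

$$\limsup_{n\to\infty}\ \inf_{(\tau,p,q):\ \rho\ge c\rho^*}E(\varphi_n)\le\alpha .$$

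*If also $D=o(n)$, and $D/L$ tends to zero or to infinity, this holds for every $c<1$.*

The proof is in Supplement C. Together, the two theorems show that the sharp boundary is $2L$ for $D\ll L$ and $2\sqrt{DL}$ for $L\ll D\ll n$. Its order is $D\sqrt{L/n}$ for $n\le D\le n^{3/2-\gamma}$.

*Remark 1.* If $C_0$ has cycles, as the nearest neighbour link may, one can run any existing permutation test and the scan of $T_\varnothing$ at level $\alpha/2$ each. Theorem 2 for the empty forest shows that this combination also attains the boundary.

*Remark 2.* For known $\tau$, (3), (4) and Chebyshev's inequality bound the critical value of $T_\varnothing(\tau)$ by $(2N/\alpha)^{1/2}$. By Lemma 1 in Supplement B, this two-sample test is consistent whenever $\rho\gg(1+D/n)\sqrt N$. This is the optimal order for unequal sample sizes. Bhattacharya & Valiant (2015) reached it using auxiliary statistics, sample splitting and the condition $\|p-q\|_1>D^{-1/12}$, none of which is needed here.

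## 5. Performance of the existing tests

Call a scan *trimmed* if $n_0/n\to x_0\in(0,1/2)$, which is the setting of Song & Chen (2020). Say that an approach *misses* a sequence of changes if $\max_tS(t)=O_p(1)$. All three scan statistics are then bounded in probability, so their asymptotic $p$-values do not tend to zero. In the examples of Theorems 4(iii) and 5, the permutation $p$-values of the generalized and max-type tests do not tend to zero either. When $\tau=n/2$, we take $n$ even.

**Theorem 4.** *Let $D=o(n)$.*

*(i) Fix $\eta>0$. If $C_0$ is a forest, $n_0\le\tau\le n-n_0$ and $\rho\ge(1+\eta)(D+\rho^*)$, then the permutation test based on $\max_tZ_{w,(a)}(t)$ has power tending to one.*

*Suppose in addition that $D\to\infty$ and that the scan is trimmed. Each of the following occurs for some $p,q$ on at most $D$ networks under the Hamming distance, with $C_0$ either the MST or the nearest neighbour link.*

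*(ii) Given $x_0<\lambda_0\le1/2$ and $0<c<1+\lambda_0\log\lambda_0/(1-\lambda_0)$, we have $\tau/n\to\lambda_0$, $\rho\sim cD$ and $\max_tZ_{w,(a)}(t)\to-\infty$ in probability. The power of the weighted test tends to zero.*

*(iii) Given $0<c<1-\log2$, we have $\tau=n/2$ and $\rho\sim cD$, and averaging misses the change.*

The bound on $c$ in (ii) tends to one as $\lambda_0\to0$, so the coefficient of $D$ in (i) cannot be reduced. Bai & Chu (2023) documented a loss of power caused by observations of large degree. In the examples here, the weighted degrees $d_i$ stay bounded.

**Theorem 5.** *Let the scan be trimmed and let $\tau=n/2$.*

*(i) On $\{1,\dots,5\}\subset\mathbb R$, with $C_0$ the MST, the union approach misses the change from $p=(2,0,1,2,0)/5$ to $q=(0,2,1,0,2)/5$, for which $\rho=16n/25$.*

*(ii) For every $c>0$, there is a change on two values with $\rho=c\sqrt n$ that is missed when one MST on the observations is drawn uniformly at random.*

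The union graph in (i) is denser than the limit theory of Song & Chen (2020) allows, but this is so for every fixed distribution with an atom. Both theorems are proved in Supplement D.

## 6. Discussion

Averaging gives a pair of equal observations the weight $2/m_u$. This weight comes from counting spanning trees, yet it yields an exactly minimax test when $L\ll D\ll n$. The worst-case loss of the averaged test is due to the edges between distinct values, and $T^+$ removes it.

We have not determined the constant when $D\asymp L$ or $D\gtrsim n$, and we have not treated the changed-interval alternative. The results are asymptotic and concern the worst case, so they do not rank the tests at a particular alternative. Since $L$ grows slowly, $T^+$ should be calibrated by permutation rather than by $b_K$.

## Supplement A. Proof of Theorem 1

Write $b=b_K$, so that $K\le b^2/(4L)$. Constants depend only on $\eta$.

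**Step 1: continuous time.** Generate the permutation by sorting independent uniform variables $U_1,\dots,U_n$. Put

$$\xi_i(s)=1(U_i\le s)-s,\qquad \zeta_i(s)=\frac{\xi_i(s)}{\{s(1-s)\}^{1/2}},\qquad Q(s)=\sum_{i<j}W_{ij}\zeta_i(s)\zeta_j(s).$$

We have $(n-2)\omega_i=d_i-2+\kappa$, where $\kappa\in[1,2]$ does not depend on $i$. Hence (5), at the order statistic $s=U_{(t)}$, gives

$$\frac{c_tT_G(t)}{s(1-s)}\le Q(s)+\frac1{n-2}\sum_i\Big(d_i+|d_i-2|\,\Big|\sum_j\xi_j(s)\Big|\Big)\frac{|\xi_i(s)|}{s(1-s)}.$$

The last ratio equals $1(U_i\le s)/s+1(U_i>s)/(1-s)$. This is a reverse martingale plus a martingale, both nonnegative with mean one. Also $\sum_id_i\le2n$, $\sum_i|d_i-2|\le4K$ and $\sup_s|\sum_j\xi_j(s)|=O_p(\sqrt n)$. By Doob's inequality, the term added to $Q(s)$ is $O_p(1+K/\sqrt n)=o_p(b)$, uniformly in $s$.

By the strong law for exponential spacings, $U_{(t)}(1-U_{(t)})/c_t\to1$ in probability, uniformly for $\sqrt L\le t\le n-\sqrt L$. There are at most $2\sqrt L$ other values of $t$, and at each of them $T_G(t)$ has mean zero and variance at most $2K$. The probability that $T_G$ exceeds $b$ at one of them is at most $L^{-1/2}$.

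Finally, all $U_i$ lie in $[n^{-2},1-n^{-2}]$ with probability at least $1-2/n$. By symmetry, and since $\eta$ is arbitrary, it suffices to prove

$$\mathrm{pr}\Big\{\sup_{n^{-2}\le s\le1/2}Q(s)>(1+\eta)(1+4\eta)b\Big\}\le C\,\frac{\log L}L.\tag{8}$$

**Step 2: a grid.** Let $\mathcal S$ consist of the points with $s/(1-s)=(1+\eta)^{-j}$ for $j=0,1,\dots$, ending at the first point below $n^{-2}$. Then $|\mathcal S|\le Ce^L$.

The processes $\xi_i(s)/(1-s)$ are independent martingales, so $Q(s)s/(1-s)$ is a martingale. Doob's inequality on each grid interval bounds the left side of (8) by

$$\frac1{\eta b}\sum_{s\in\mathcal S}E\{Q(s)-(1+3\eta)b\}_+.\tag{9}$$

Root each tree of $G$ and put $r_i^2=\sum_jW_{ij}^2$. For each $s\in\mathcal S$, write $Q=Q_1+Q_2+Q_3$ by dividing the pairs $\{i,j\}$ into three classes:

1. pairs with $W_{ij}>bs$ or $\max(r_i,r_j)>b\sqrt s$;
2. other pairs that join a value $v$ with $m_vs\ge L^{-4}$ to a child of $v$;
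3. all remaining pairs.

The summand in (9) is at most

$$E|Q_1|+\frac{E(Q_2^2)}{4\eta b}+E\{Q_3-(1+2\eta)b\}_+.\tag{10}$$

**Step 3: the first two classes.** We have $E|\zeta_i|\le2\sqrt s$. If a pair has an endpoint with $r_i>b\sqrt s$, assign it to one such endpoint. The pairs assigned to $i$ contribute at most $2r_i\sqrt s$ to $E|Q_1|$, and any other pair of class 1 contributes at most $4W_{ij}s$. Summing geometric series and using (4),

$$\sum_{s\in\mathcal S}E|Q_1|\le\sum_i2r_i\sum_{\sqrt s<r_i/b}\sqrt s+\sum_{i<j}4W_{ij}\sum_{s<W_{ij}/b}s\le\frac{CK}b\le\frac{Cb}L.$$

If $v$ has $k_v$ children, the squared weights joining it to them sum to at most $k_v/m_v$. These pairs lie in class 2 at no more than $C\log(2m_vL^4)$ grid points. Therefore

$$\sum_{s\in\mathcal S}E(Q_2^2)\le C\sum_v\frac{k_v\log(2m_vL^4)}{m_v}\le CK\log L\le\frac{Cb^2\log L}L.$$

**Step 4: Gaussian replacement.** Let $B$ be the part of $W$ in class 3, and let $\Gamma=\sum_{i<j}B_{ij}g_ig_j$ with independent standard normal $g_i$. Choose a smooth $f$ such that

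$$\{x-(1+2\eta)b\}_+\le f(x)\le\{x-(1+\eta)b\}_+,\qquad |f'''|\le Cb^{-2}.$$

Replace the $\zeta_i$ by the $g_i$ one at a time. The first two moments agree, and all third absolute moments are at most $Cs^{-1/2}$. The form is linear in its $i$th variable, with a coefficient that is a sum of independent centred terms. Taylor's theorem and Rosenthal's inequality give

$$|Ef(Q_3)-Ef(\Gamma)|\le\frac C{b^2}\sum_i\Big\{s^{-1/2}\Big(\sum_jB_{ij}^2\Big)^{3/2}+s^{-1}\sum_jB_{ij}^3\Big\}.$$

Row $i$ of $B$ vanishes unless $\sqrt s\ge r_i/b$, and $B_{ij}$ vanishes unless $s\ge W_{ij}/b$. Summed over $\mathcal S$, the errors are thus at most $Cb^{-1}\sum_ir_i^2\le Cb/L$.

**Step 5: the Gaussian tail.** The part of $B$ joining equal values has nonnegative entries and row sums below 2, so its operator norm is at most 2. The rest is $P+P^{\mathsf T}$, where $P$ has one block for each parent $v$, with rows in $v$ and columns in its children. Different blocks share no rows and no columns.

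A nonzero block has $m_vs<L^{-4}$, and each of its rows has squared norm at most $b^2s$. Its Frobenius norm is therefore at most $b/L^2$. Hence $\|B\|\le2+2b/L^2$.

The eigenvalues $\beta_k$ of $B$ satisfy $\sum_k\beta_k=0$ and $\sum_k\beta_k^2\le4K$. For $0<\theta<1/\|B\|$,

$$\log E(e^{\theta\Gamma})=-\frac12\sum_k\{\log(1-\theta\beta_k)+\theta\beta_k\}\le\frac{K\theta^2}{1-\theta\|B\|}.$$

As in Laurent & Massart (2000), Chernoff's bound gives $\mathrm{pr}\{\Gamma>\psi(z)\}\le e^{-z}$, where $\psi(z)=2\sqrt{Kz}+\|B\|z$. For large $n$, $\psi(L)\le(1+2/L)b\le(1+\eta)b$. Also $\psi(z)\le z\psi(L)/L$ for $z\ge L$. Thus

$$Ef(\Gamma)\le E\{\Gamma-\psi(L)\}_+\le Cbe^{-L}/L,$$

and the sum over $\mathcal S$ is at most $Cb/L$. Substituting Steps 3–5 into (9) and (10) proves (8). ∎

## Supplement B. Proof of Theorem 2

All quantities from Section 3.1 are now evaluated at $t=\tau$, and $Y_u=0$ if $m_u=0$. Put $\rho'=n\rho/(n+2D)$.

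**Lemma 1.** *If $\rho'/\sqrt N\to\infty$, then $\sum_uY_u\ge\{1-o_p(1)\}\rho'$.*

*Proof.* By time reversal, assume that $\lambda\le1/2$, so that $\lambda\le2\nu$. Note that $\tau\ge\rho/4\to\infty$. For values with $p_u+q_u>0$, let

$$\mu_u=\tau p_u+(n-\tau)q_u,\qquad\theta_u=\tau p_u/\mu_u.$$

Then $\mu_u(\theta_u-\lambda)=n\nu(p_u-q_u)$. Define

$$\beta=\frac{n\|p-q\|_1}{n+2D}\le2,\qquad \ell_u=2\beta\mu_u|\theta_u-\lambda|-\beta^2\nu(\mu_u+2).$$

Direct substitution gives

$$\sum_u\ell_u\ge\rho',\qquad n\nu\beta^2\le\rho',\qquad D\beta^2\le4N.\tag{11}$$

**Step 1: one value under Poisson sampling.** Drop the index $u$. Suppose that the counts before and after $\tau$ are independent Poisson variables with the true means. Then $m$ is Poisson with mean $\mu$ and, given $m$, the count $X$ before $\tau$ is a sum of $m$ independent Bernoulli$(\theta)$ variables $x_i$. We use

$$g=E(m-1)_+=\mu-1+e^{-\mu}\in\Big[\frac{\mu^2}{\mu+2},\frac{\mu^2}2\Big],\qquad \mathrm{var}\{(m-1)_+\}\le\mu(1-e^{-\mu})\le3g.$$

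The variance bound is the Poisson Poincaré inequality.

The variance of $Y$ can be very large when $\theta\gg\lambda$, so we pass to a smaller variable. Put

$$H=6+4\beta/\mu,\qquad\kappa=\min(1,H\lambda/\theta),\qquad Y'=Y-\frac{(1-\kappa)X(X-1)}{m\nu}\le Y,$$

with $Y'=0$ when $m=0$. Let $e_i=x_i-\theta$ and $h=\kappa\theta^2-2\lambda\theta+\lambda^2$. For $m\ge1$,

$$\nu Y'=(m-1)h+\frac{2(m-1)}m(\kappa\theta-\lambda)\sum_ie_i+\frac\kappa m\sum_{i\ne j}e_ie_j.\tag{12}$$

So $A=E(Y')=gh/\nu$. There are two cases.

- If $\kappa=1$, then $h=(\theta-\lambda)^2$ and $A\ge\mu^2(\theta-\lambda)^2/\{\nu(\mu+2)\}\ge\ell$.
- If $\kappa<1$, then $\theta>\lambda$ and $h=(H-2)\lambda\theta+\lambda^2$. Since $H-2\ge2\beta(\mu+2)/\mu$, we get $A\ge2\beta\mu\theta\ge\ell$.

In both cases $0\le h\le H\lambda$, $\kappa\theta\le H\lambda$ and $(\kappa\theta-\lambda)^2\theta\le2H\lambda h$. The three terms in (12) are uncorrelated, so

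$$\mathrm{var}(Y')\le22HA+8H^2\,\mathrm{pr}(m\ge2).$$

If $\mu>1$, then $H\le14$. If $\mu\le1$, then $A\le H\mu^2$ and $\mathrm{pr}(m\ge2)\le\mu^2/2$. Hence

$$A\ge\max(\ell,0),\qquad\mathrm{var}(Y')\le C\{A+\min(1,\mu)+\beta^2\}.\tag{13}$$

**Step 2: fixed sample sizes.** Call $u$ large if $p_u+q_u>1/4$, and small otherwise. There are at most eight large values. The small values can be divided into at most nine groups, each of probability at most $1/2$ under both $p$ and $q$.

For a sample of size $k$, the multinomial law of the counts in one group is the Poisson law conditioned on the overall total being $k$. The count outside the group is Poisson with mean at least $k/2$, so its point probabilities are at most $Ck^{-1/2}$. The conditioning event has probability at least $e^{-1}k^{-1/2}$. The likelihood ratio of the multinomial law to the Poisson law is therefore bounded by an absolute constant.

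Apply this to both segments and use Chebyshev's inequality in each group. With $\mathcal A=\sum_{u\text{ small}}A_u$, (11) and (13) give, for any fixed $\eta\in(0,1)$,

$$\sum_{u\text{ small}}Y_u\ge\mathcal A-O_p\{(\mathcal A+N)^{1/2}\}\ge(1-\eta)\sum_{u\text{ small}}\ell_u-O_p(\sqrt N).$$

**Step 3: large values.** For a large value, $X+\lambda(m-X)$ has mean at least $\tau/8$ and variance at most its mean. It exceeds $\tau/16$ with probability tending to one.

If $a\le\lambda$, then (7) gives $Y\ge ma^2/\nu-3$. Otherwise $X>2\lambda m$, so $ma>X/2$ and, on the preceding event, $X>\tau/24$. Then (7) gives $Y\ge(1-48/\tau)ma^2/\nu-1$.

The variable $ma=\sum_i\xi_i1(y_i=u)$ has mean $\mu(\theta-\lambda)$ and variance at most $n\nu$, and $m=\mu+O_p(\sqrt n)$. By (11),

$$ma^2/\nu\ge2\beta|ma|-\beta^2\nu m\ge\ell-O_p(\sqrt{\rho'}).$$

Adding over all values gives $\sum_uY_u\ge(1-\eta)\rho'-O_p(\sqrt N+\sqrt{\rho'})$, and $\eta$ is arbitrary. ∎

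Under the hypothesis of Theorem 2, $\rho'\ge(1+\eta)b_N$, so Lemma 1 applies. Since $c_\tau/\nu\to1$, (6) shows that $T^+\ge T_\varnothing(\tau)>(1+\eta/2)b_N$ with probability tending to one. By Theorem 1, applied to $C_0$ and to $\varnothing$, any such value has a permutation $p$-value below $\alpha$ for large $n$. ∎

## Supplement C. Proof of Theorem 3

We mix over widely separated locations, as in Liu et al. (2021), and use a truncated second moment, as in Verzelen et al. (2023). The random signs follow Paninski (2008), and the third prior adapts a construction of Diakonikolas & Kane (2016).

**Reduction to a Poisson process.** Let $J=\lfloor L^{-2}\log n\rfloor$ and, for $j=1,\dots,J$, let

$$s_j=L^{-4j},\qquad f_j(x)=\frac{1(x\le s_j)-s_j}{\{s_j(1-s_j)\}^{1/2}},\qquad r_{jl}=\int_0^1f_jf_l .$$

Then $\log J\sim L$, $s_J=n^{-o(1)}$, $r_{jj}=1$, and $0\le r_{jl}\le L^{-2}$ for $j\ne l$.

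Draw weights $w_u>0$ and signs $\sigma_u\in\{-1,0,1\}$ from one of the priors below. Let $P_j$ be the marginal law of a Poisson process of points $(u,x)$, with $x\in[0,1]$ and intensity $w_u\{1+a\sigma_uf_j(x)\}$. Let $P_0$ be the law with $a=0$, and put $\Lambda_j=dP_j/dP_0$. For each prior, $a^2/s_J\to0$ and the process has at least $n$ points with probability tending to one.

Choose $n$ points at random, sort them by $x$, and apply $\varphi_n$ to their values. Accept if there are too few points. Put $\pi_u=w_u/\sum_vw_v$ and $\bar\sigma=\sum_u\pi_u\sigma_u$. Under $P_0$, given the weights, the values are independent with law $\pi$, so the rejection probability is at most $\alpha$.

Under $P_j$, condition on the weights, the signs and the number $\tau$ of chosen points with $x\le s_j$. The values then follow $H_1$, with

$$p_u\propto\pi_u\big[1+a\sigma_u\{(1-s_j)/s_j\}^{1/2}\big],\qquad q_u\propto\pi_u\big[1-a\sigma_u\{s_j/(1-s_j)\}^{1/2}\big].$$

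Uniformly in $j$, we have $p_u-q_u=\{1+o(1)\}as_j^{-1/2}\pi_u(\sigma_u-\bar\sigma)$ and $\tau=\{1+o_p(1)\}ns_j$. Hence

$$\rho=\{1+o_p(1)\}\,na^2\Big(\sum_u\pi_u|\sigma_u-\bar\sigma|\Big)^2.\tag{14}$$

It remains to make (14) large while ensuring that $E_0|J^{-1}\sum_j\Lambda_j-1|\to0$. The latter holds if, for some fixed $\kappa>0$,

$$\max_{j\ne l}E_0(\Lambda_j\Lambda_l)\le1+o(1),\qquad\max_jE_0(\Lambda_j^{1+\kappa})=o(J^\kappa).\tag{15}$$

Indeed, for any $\epsilon>0$, the average of the variables $\Lambda_j1(\Lambda_j\le\epsilon J)$ then has mean $1-o(1)$ and second moment at most $1+\epsilon+o(1)$. Now fix $\eta\in(0,1/2)$.

**Prior 1.** Use two values with weights $(1+\eta)n/2$ and signs $1$ and $-1$. Take $na^2=2(1-2\eta)L$, so that $v=(1+\eta)na^2\le2(1-\eta)L$. The exponential formula for Poisson processes, together with $\max_j\|af_j\|_\infty\to0$, gives $E_0(\Lambda_j\Lambda_l)=\exp(vr_{jl})$ and

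$$\log E_0(\Lambda_j^{1+\eta})\le\{1+o(1)\}\,\eta(1+\eta)v/2.\tag{16}$$

Thus (15) holds with $\kappa=\eta$, and $\rho\sim2(1-2\eta)L$ in probability. This proves the sharp bound for $D=o(L)$. With $\eta=1/4$ it also proves the general bound for $D\le L$, where $\rho^*\le\{4+o(1)\}L$.

**Prior 2.** Let $D>L$. Use $D$ values with weights $w=(1+\eta)n/D$ and independent symmetric signs, so that $\rho\sim na^2$ in probability. A value with points $x_1,\dots,x_m$ has likelihood ratio

$$1+\Delta_j=\frac12\prod_i\{1+af_j(x_i)\}+\frac12\prod_i\{1-af_j(x_i)\},$$

and

$$E_0(\Delta_j\Delta_l\mid m)=\tfrac12\{(1+a^2r_{jl})^m+(1-a^2r_{jl})^m\}-1.\tag{17}$$

Put $z=wa^2$ and $v=Dz^2/2$. Then $E_0(\Lambda_j\Lambda_l)=\cosh^D(zr_{jl})\le\exp(vr_{jl}^2)$. With $na^2=\sqrt{DL}/2$ we have $v\le L/2$, so (15) holds with $\kappa=1$. This proves the general bound for $L<D\le4n$, where $\rho^*\le36\sqrt{DL}$.

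For the sharp bound with $L\ll D\ll n$, take $na^2=2(1-2\eta)\sqrt{DL}$. Then $v\le2(1-\eta)L$ and $z\to0$, and it suffices to prove (16). The arithmetic–geometric mean inequality gives

$$1+\Delta_j\ge\prod_i\{1-a^2f_j(x_i)^2\}^{1/2}\ge1-\sum_ia^2f_j(x_i)^2 .$$

The last sum is compound Poisson, with mean $z$ and jumps at most $a^2/s_J\to0$. For fixed $\epsilon\in(0,1)$ and large $n$, Chernoff's bound gives

$$P_0(\Delta_j<-\epsilon)\le(ez/\epsilon)^{\epsilon s_J/a^2}=o(z^2).$$

The function $(1+\Delta)^{1+\eta}-1-(1+\eta)\Delta$ is at most $\eta(1+\eta)\Delta^2/\{2(1-\epsilon)\}$ for $\Delta\ge-\epsilon$, and at most one on $[-1,0]$. Since $E_0(\Delta_j^2)\sim z^2/2$ and $\epsilon$ is arbitrary,

$$E_0\{(1+\Delta_j)^{1+\eta}\}\le1+\{1+o(1)\}\eta(1+\eta)z^2/4.$$

Multiplying over the $D$ independent values proves (16).

**Prior 3.** Let $D>4n$ and $w=2n/D$. Independently for each value, take $(w_u,\sigma_u)=(1,0)$ with probability $w$. Otherwise call the value light, and give it weight $w$ and a symmetric sign. The light values have total $\pi$-mass at least $1/3-o_p(1)$, and $\bar\sigma=o_p(1)$. So $\rho\ge\{1/9-o_p(1)\}na^2$.

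The likelihood ratio of one value is now $1+\psi(m)\Delta_j$, where $\psi(m)$ is the null posterior probability that the value is light. For $m\ge2$,

$$\psi(m)\le\frac{e^{-w}w^m}{we^{-1}}\le ew.$$

The expression (17) is nonnegative and vanishes for $m\le1$. Hence

$$E_0\{\psi(m)^2\Delta_j\Delta_l\}\le ew\{\cosh(wa^2r_{jl})-1\}\le ew^3a^4r_{jl}^2 .$$

With $na^2=D\sqrt{L/n}/7$, this gives $E_0(\Lambda_j\Lambda_l)\le\exp(Lr_{jl}^2/2)$, so (15) holds with $\kappa=1$. The condition $D\le n^{3/2-\gamma}$ ensures that $a^2/s_J\to0$. For large $n$ we have $\rho^*\le5D\sqrt{L/n}$, so $\rho\ge\{1/315-o_p(1)\}\rho^*$. This completes the proof. ∎

## Supplement D. Proofs of Theorems 4 and 5

The following lemma reduces a trimmed scan to its value at $\tau$. Let $\xi_i=1(i\le\tau)-\tau/n$.

**Lemma 2.** *Suppose that the scan is trimmed, $n_0\le\tau\le n-n_0$, and*

$$\|W\xi\|^2+\sum_{i<j}W_{ij}^2=O_p(V).\tag{18}$$

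*Then, uniformly over the scan, $Z_w(t)=\psi_w(t)Z_w(\tau)+O_p(1)$ and $Z_d(t)=\psi_d(t)Z_d(\tau)+O_p(1)$. The factors $\psi_w,\psi_d$ are deterministic, positive, and bounded away from zero and infinity.*

*Proof.* By time reversal, consider $t\le\tau$. The law of $W$ is unchanged by a uniform relabelling of the first $\tau$ observations. Condition on $W$ and treat this relabelling as the only randomness. By (2), $\bar R_w(t)/\binom t2$ and $\bar R_d(t)/t$ are reverse martingales whose means are their values at $\tau$. By Doob's inequality, it suffices to show that $\bar R_w(n_0)$ and $\bar R_d(n_0)$ have conditional variances $O_p(V)$ and $O_p(V_d)$.

The second variance is at most $V_d$. For the first, consider the leading $\tau\times\tau$ block of $\tilde W$. Its $i$th row sum is

$$(\tilde W\xi)_i=(W\xi)_i+2\omega_i\xi_i-\sum_j\omega_j\xi_j,$$

and the last term does not depend on $i$. Centre this block as in Section 2. Up to a constant, $\bar R_w(t)$ is then a term of variance at most $V$, plus $(t-1)/(\tau-2)$ times the sum of the first $t$ row sums. Its variance is at most $C(V+\|W\xi\|^2+\sum_i\omega_i^2)$. Since $\sum_i\omega_i^2\le Cn^{-1}\sum_{i<j}W_{ij}^2$, (18) completes the proof. ∎

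**Proof of Theorem 4(i).** Since $-\lambda\le a_u\le1-\lambda$, each edge contributes at least $-1$ to (6). Lemma 1 gives $T_{C_0}(\tau)\ge\{1-o_p(1)\}\rho-D$. Now apply Theorem 1, noting that $\rho^*\ge b_K$.

**The networks in (ii) and (iii).** Identify each vertex of a rooted tree with the network formed by its path to the root. The Hamming distance then equals the tree distance. If all internal vertices are observed, the observed subtree is the unique MST on the distinct values, and so it is also the nearest neighbour link. This happens with probability tending to one in both examples.

**Proof of Theorem 4(ii).** Take $\tau=\lfloor\lambda_0n\rfloor$ and a star with two frequent leaves and $r=D-3$ rare leaves. Let $\mu=-\log\lambda_0$, fix $\eta>0$, and define $\delta$ by $n\nu\delta^2=cD$.

- Under $p$, the centre has probability $\eta r/\tau$. The remaining mass is divided between the frequent leaves in the ratio $(1+\delta):(1-\delta)$.
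- Under $q$, each rare leaf has probability $\mu/(n-\tau)$. The remaining mass is divided equally between the frequent leaves.

Since $D/n=o(\delta)$, we have $\rho\sim cD$. Up to $o_p(D)$, the centre occurs $\eta D$ times, the rare leaves occur $\mu D$ times in all, and $(1-\lambda_0)D$ different rare leaves are seen.

In (6), the centre contributes $(m_u-1)(1-\lambda)/\lambda$. Each observed rare leaf contributes $(m_u-1)\lambda/(1-\lambda)$, and its edge contributes $-1$. The frequent leaves contribute $cD+o_p(D)$. Hence, in probability,

$$\frac{\bar R_w(\tau)}{\nu D}\to c+\frac{\eta(1-\lambda_0)}{\lambda_0}+\frac{\lambda_0\mu}{1-\lambda_0}-1,$$

which is negative for small $\eta$. As $V\le2D$, we get $Z_w(\tau)\to-\infty$.

To check (18), note that $\max_id_i=O_p(1)$ and that the number of repeated values has order $D$. By (3) and (4), $V$ has order $D$. For an observation at a frequent leaf $u$, $(W\xi)_i=2a_u+O_p(1/n)=O_p(\delta)$. For the other $O_p(D)$ observations, $|(W\xi)_i|\le d_i$. Thus $\|W\xi\|^2=O_p(D)$.

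Lemma 2 now gives $\max_tZ_w(t)\to-\infty$. By Chebyshev's inequality, the permutation $p$-value tends to one.

**Proof of Theorem 4(iii).** Take two stars with adjacent centres, each with one frequent leaf and $r=\lfloor D/2\rfloor-2$ rare leaves. Put $\eta=1-\log2-c$ and $\zeta=r(\eta+\log2)/\tau$, and define $\delta$ by $n(1-\zeta)\delta^2=2rc$.

Under $p$, the first centre has probability $\eta r/\tau$, each rare leaf of the second star has probability $(\log2)/\tau$, and the frequent leaves have probabilities $(1-\zeta)(1\pm\delta)/2$. Obtain $q$ by exchanging the two stars. Then $\rho\sim cD$.

Let $K_1,K_2$ be the numbers of different rare leaves seen in the two stars. Each is a sum of negatively correlated indicators and equals $r/2+O_p(\sqrt D)$. The number of observations at centres and rare leaves is $m'=2r(\eta+\log2)+O_p(\sqrt D)$.

Each frequent leaf has $m_u=n(1-\zeta)/2+O_p(\sqrt n)$ and $m_ua_u=\pm n(1-\zeta)\delta/4+O_p(\sqrt n)$. Together they contribute $2rc+O_p(\sqrt D)$ to (6). Therefore

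$$4\bar R_w(\tau)=2rc+m'-2(K_1+K_2)+O_p(\sqrt D)=O_p(\sqrt D),$$

$$\bar R_d(\tau)=\sum_u(\deg u-2)a_u=K_1-K_2+O(1)=O_p(\sqrt D).$$

As in (ii), $V$ has order $D$ and (18) holds. A leaf seen once has $d_i=1$, while $\bar d\to2$, so $V_d$ is at least of order $D$. Lemma 2 completes the proof. ∎

**Proof of Theorem 5(i).** With probability tending to one, $C_0$ is the path on five vertices. Let $B$ be the identity plus its adjacency matrix, so that $W_{ij}=B_{y_iy_j}$ for $i\ne j$. The vector $p-q$ is proportional to $(1,-1,0,1,-1)$, and hence $B(p-q)=0$.

Let $z_u=\sum_i\xi_i1(y_i=u)$. Then $z=n(p-q)/4+O_p(\sqrt n)$, so $Bz=O_p(\sqrt n)$ and $z^{\mathsf T}Bz=O_p(n)$. Since $(W\xi)_i=(Bz)_{y_i}-\xi_i$, (2) and (5) give

$$\|W\xi\|^2=O_p(n^2),\qquad\bar R_w(\tau)=\tfrac12z^{\mathsf T}Bz+O(n)=O_p(n),\qquad\bar R_d(\tau)=\sum_i(W\xi)_i=O_p(n^{3/2}).$$

All pooled frequencies tend to $1/5$, so $V/n^2\to72/625$ and $V_d/n^3\to6/625$ in probability. Lemma 2 applies.

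**Proof of Theorem 5(ii).** Take $p=(1+\delta,1-\delta)/2$ and $q=(1-\delta,1+\delta)/2$, with $n\delta^2=c\sqrt n$. A uniform MST consists of a uniform spanning tree on each of the two classes and one joining edge.

By the Prüfer encoding, $\sum_id_i^2=O_p(n)$, $\max_id_i=O_p(\log n)$, and the proportion of leaves tends to $1/e$. Thus $V$ and $V_d$ have order $n$, and (18) holds.

Edges of a uniform spanning tree are pairwise negatively correlated (Lyons & Peres, 2016, Chapter 4). Given the data, $R_1(\tau)$ and $R_2(\tau)$ therefore lie within $O_p(\sqrt n)$ of their averaged versions, which have the same permutation means. For the averaged versions, (6) gives $\bar R_w(\tau)=O_p(\sqrt n)$, and (4) gives $|\bar R_d(\tau)|\le1$. Lemma 2 applies. ∎

Finally, $\max_i(d_i-\bar d)^2/V_d\to0$ in probability in each of the last three examples. By the finite-population central limit theorem, $Z_d(\tau)$ is then asymptotically standard normal under permutation. Since $S\ge Z_d^2$ and $M\ge|Z_d|$, bounded observed values of these two scan statistics have permutation $p$-values bounded away from zero, as stated in Section 5.
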